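\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}[remark]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Exp}{\mathcal{E}\mathrm{xp}}
\newcommand{\Gam}{\mathcal{G}\mathrm{amma}}
\newcommand{\Par}{\mathcal{P}\mathrm{areto}\text{-}\mathrm{II}}
\newcommand{\hb}{\widehat{\beta}}
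\newcommand{\hs}{\widehat{\sigma}^2}

\title{A short proof of the exact distribution theory in a linear regression model for quantile function data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main result of \citet{BLMO}, which identifies the maximum likelihood estimators, their exact distributions, and the associated pivots in a linear regression model for quantile functions. The exponential errors are generated as a multiple of the predictor plus a nonnegative vector with one zero entry. A one-line Laplace transform identity shows that this gives the correct law, and the estimators are then read off by inspection. No Jacobian, order statistics, memoryless property or completeness argument is needed. The same construction yields the confidence intervals and the laws of the estimated mean response and of the residuals.
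\end{abstract}

\noindent\emph{Keywords:} confidence interval, exponential distribution, Laplace transform, maximum likelihood, pivot, quantile function regression, stochastic representation.

\section{Introduction}\label{sec:intro}

The voxel intensities in a computed tomography scan of the lungs can be summarized by a quantile function. Scanning a patient before and after a treatment thus produces a pair of curves, and it is natural to regress the second on the first. Building on the least squares approach of \citet{Verde}, \citet{BLMO}, henceforth BLMO, proposed a parametric model for this purpose and applied it to patients with asthma.

The appeal of their model is that inference is exact. Their central result, Propositions~3.2 and~3.4 in BLMO, gives the maximum likelihood (ML) estimators of the five parameters, their distributions, and pivots for confidence intervals. Three parameters belong to an ordinary Gaussian regression. The difficulty lies with the other two, which belong to a regression through the origin with exponential errors. There one needs the joint law of a weighted minimum and a sum of exponential variables.

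BLMO obtain this law from an $n$-dimensional change of variables, the volume of a truncated simplex, and a mixed derivative of a survival function (their Lemma~7.1). They transform the resulting density (their Corollary~7.2) and integrate it to reach the pivots. One variance is found by computer algebra, and the residuals require a separate argument (their Lemma~7.3).

Classical tools offer three other routes. When the weights are equal, the problem is that of a two-parameter exponential sample, which is solved through the joint law of the spacings of the order statistics \citep{Sukhatme,Renyi,Epstein}. For general weights, one can prove that the minimum is complete and sufficient, apply the theorem of \citet{Basu}, and then divide two Laplace transforms. One can also condition on the index and the value of the minimum, after extending the memoryless property to that random time.

All these arguments start from the sample and extract the estimators from it. The proof below goes in the opposite direction: it starts from the estimation error and the residuals, and assembles the sample. It then remains only to check that the sample has the right law, and for weights $p_j$ with sum one this comes down to
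\[
\sum_{j=1}^n p_j(1+t_j)=1+\sum_{j=1}^n p_jt_j .
\]

The representation being used is not new. Sampling exponential variables from their minimum upward is recorded as a standard consequence of memorylessness by \citet[Lemma~B.3]{SS}. It is the first step of the top-down construction of Gumbel variables by \citet{Maddison}, and BLMO use a conditional form of it for the residuals. Its verification by Laplace transforms is elementary and may well be folklore. The contribution here is the resulting proof, in which that single line replaces all three auxiliary results of BLMO. The Gaussian part is the textbook rotation argument, included for completeness.

Section~\ref{sec:data} fixes the notation for the data, and Section~\ref{sec:model} states the model and the results. A numerical check is made in Section~\ref{sec:application}, and Section~\ref{sec:discussion} comments on the method. All proofs are collected in Section~\ref{sec:proofs}.

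\section{Gaussian quantile function data}\label{sec:data}

Let $\Phi^{-1}$ be the standard normal quantile function. The data are $n$ pairs
\[
q_{x,i}=m_i+s_i\Phi^{-1},\qquad Q_{Y,i}=M_i+S_i\Phi^{-1},\qquad i\in\{1,\ldots,n\},
\]
where the predictors are deterministic and the responses are random. In the notation of BLMO, $(m_i,s_i,M_i,S_i)=(\mu_{q_{x,i}},\sigma_{q_{x,i}},\mu_{Q_{Y,i}},\sigma_{Q_{Y,i}})$. The way these curves are extracted from images plays no role here. A bar denotes an average over $i$, and
\[
w=\frac1n\sum_{i=1}^n(m_i-\bar m)^2,\qquad p_i=\frac{s_i}{n\bar s},\qquad\text{so that}\quad\sum_{i=1}^np_i=1.
\]
It is assumed that $n\geq3$, $w>0$ and $s_1,\ldots,s_n>0$. These conditions are implicit in BLMO, whose formulas are undefined without them.

Below, $\Exp(1)$ is the standard exponential law, and $\Exp(\lambda,\delta)$ is its image under $x\mapsto\delta+\lambda x$, with density $\lambda^{-1}e^{-(x-\delta)/\lambda}\ind_{\{x\geq\delta\}}$. The law $\Gam(k,\lambda)$ has shape $k$ and scale $\lambda$. The law $\Par(k,\lambda)$ has survival function $(1+z/\lambda)^{-k}$ for $z\geq0$. Finally, for an integer $k\geq1$ and any real $y$,
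\[
\overline{\gamma}(k,y)=\frac{1}{\Gamma(k)}\int_0^y v^{k-1}e^{-v}\,\rd v .
\]

\section{The linear regression model and its exact distributions}\label{sec:model}

The model of BLMO is
\[
Q_{Y,i}=\beta_0+\beta_1m_i+\beta_2(q_{x,i}-m_i)+E_i,\qquad E_i=\sigma\e_i+\beta X_i\Phi^{-1},
\]
where $\e_1,\ldots,\e_n\sim\Nor(0,1)$ and $X_1,\ldots,X_n\sim\Exp(1)$ are all independent. The parameters are $\beta_0,\beta_1\in\R$ and $\sigma^2,\beta_2,\beta>0$. Equivalently,
\begin{equation}\label{eq:model}
M_i=\beta_0+\beta_1m_i+\sigma\e_i,\qquad S_i=\beta_2s_i+\beta X_i,\qquad i\in\{1,\ldots,n\}.
\end{equation}

\subsection{Estimators and pivots}

The main result consists of Theorems~\ref{thm:ML} and~\ref{thm:pivots}. The first contains Proposition~3.2 of BLMO, and the second contains their Propositions~3.3 and~3.4 and Remark~3.9.

\begin{theorem}[Laws of the ML estimators]\label{thm:ML}
Under model~\eqref{eq:model}, the likelihood almost surely has a unique global maximizer. Its components and their laws are
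\begin{align*}
\hb_0&=\bar M-\hb_1\bar m, & \hb_0&\sim\Nor\Big(\beta_0,\frac{\sigma^2}{n}\Big(1+\frac{\bar m^2}{w}\Big)\Big),\\
\hb_1&=\frac{1}{nw}\sum_{i=1}^n(m_i-\bar m)M_i, & \hb_1&\sim\Nor\Big(\beta_1,\frac{\sigma^2}{nw}\Big),\\
\hs_{\ML}&=\frac1n\sum_{i=1}^n(M_i-\hb_0-\hb_1m_i)^2, & \frac{n\hs_{\ML}}{\sigma^2}&\sim\chi^2(n-2),\\
\hb_{2,\ML}&=\min_{1\leq i\leq n}\frac{S_i}{s_i}, & \hb_{2,\ML}&\sim\Exp\Big(\frac{\beta}{n\bar s},\beta_2\Big),\\
\hb_{\ML}&=\bar S-\hb_{2,\ML}\,\bar s, & \hb_{\ML}&\sim\Gam\Big(n-1,\frac{\beta}{n}\Big).
\end{align*}
Moreover, $(\hb_0,\hb_1)$, $\hs_{\ML}$, $\hb_{2,\ML}$ and $\hb_{\ML}$ are mutually independent.
\end{theorem}

\begin{definition}\label{def:corrected}
The bias-corrected estimators are
\[
\hs=\frac{n\,\hs_{\ML}}{n-2},\qquad \hb=\frac{n\,\hb_{\ML}}{n-1},\qquad \hb_2=\hb_{2,\ML}-\frac{\hb}{n\bar s}.
\]
Substituting for $\hb$ gives $\hb_2=\frac{n}{n-1}\hb_{2,\ML}-\frac{\bar S}{(n-1)\bar s}$, which is the form used by BLMO.
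\end{definition}

\begin{theorem}[Pivots and moments]\label{thm:pivots}
Under model~\eqref{eq:model},
\[
\frac{\hb}{\beta}\sim\Gam\Big(n-1,\frac{1}{n-1}\Big),\qquad
\frac{\hb_2-\beta_2}{\hb}+\frac{1}{n\bar s}\sim\Par\Big(n-1,\frac{n-1}{n\bar s}\Big).
\]
The estimators $\hs$, $\hb$ and $\hb_2$ are unbiased, and $\Var(\hb_2)=\beta^2/\{n(n-1)\bar s^2\}$. In particular, $\PP(\hb_2<\beta_2-\eta)\leq\beta^2/\{n(n-1)\eta^2\bar s^2\}$ for every $\eta>0$.
\end{theorem}

\subsection{Confidence intervals and the mean response}

For $u\in(0,1)$, let $t_u$, $\chi^2_u$, $G_u$ and $P_u$ be the $u$-quantiles of Student's law with $n-2$ degrees of freedom, of $\chi^2(n-2)$, and of the gamma and Pareto laws in Theorem~\ref{thm:pivots}. Explicitly,
\[
P_u=\frac{n-1}{n\bar s}\big\{(1-u)^{-1/(n-1)}-1\big\}.
\]
Set $\widehat\tau_0^{\,2}=\hs(1+\bar m^2/w)/n$ and $\widehat\tau_1^{\,2}=\hs/(nw)$. The next two statements correspond to Corollary~3.5 and Proposition~3.6 of BLMO.

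\begin{corollary}\label{cor:CI}
For $\alpha\in(0,1)$, each interval below covers its parameter with probability $1-\alpha$:
\begin{align*}
\beta_j&:\quad \big[\hb_j-t_{1-\alpha/2}\widehat\tau_j,\ \hb_j+t_{1-\alpha/2}\widehat\tau_j\big],\qquad j\in\{0,1\},\\
\sigma^2&:\quad \big[(n-2)\hs/\chi^2_{1-\alpha/2},\ (n-2)\hs/\chi^2_{\alpha/2}\big],\\
\beta_2&:\quad \big[\hb_{2,\ML}-\hb P_{1-\alpha/2},\ \hb_{2,\ML}-\hb P_{\alpha/2}\big],\\
\beta&:\quad \big[\hb/G_{1-\alpha/2},\ \hb/G_{\alpha/2}\big].
\end{align*}
\end{corollary}

At a new predictor $m_0+s_0\Phi^{-1}$, the mean response is estimated by $\widehat M_0+\widehat S_0\Phi^{-1}$, where $\widehat M_0=\hb_0+\hb_1m_0$ and $\widehat S_0=\hb_2s_0+\hb$.

\begin{proposition}\label{prop:mean}
Suppose that $\rho=s_0/(n\bar s)\in(0,1)$. Then $\widehat M_0$ and $\widehat S_0$ are independent, and
\[
\widehat M_0\sim\Nor\Big(\beta_0+\beta_1m_0,\ \frac{\sigma^2}{n}\Big(1+\frac{(m_0-\bar m)^2}{w}\Big)\Big).
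\]
If $c=n(1-\bar s/s_0)$ is nonzero, then $\widehat S_0-\beta_2s_0$ has density
\[
\frac{e^{-t/(\beta\rho)}}{\beta\rho}\Big(\frac{n-1}{c}\Big)^{n-1}\,\overline{\gamma}\Big(n-1,\frac{ct}{\beta(1-\rho)}\Big),\qquad t>0.
\]
If $c=0$, then $\widehat S_0-\beta_2s_0\sim\Gam(n,\beta/n)$.
\end{proposition}

\subsection{Residuals}

The $i$th residual quantile function is $\widehat E_i=\mu_{\widehat E_i}+\sigma_{\widehat E_i}\Phi^{-1}$, where $\mu_{\widehat E_i}=M_i-\hb_0-\hb_1m_i$ and $\sigma_{\widehat E_i}=S_i-\hb_2s_i$. The following corresponds to Proposition~3.7 of BLMO.

\begin{proposition}\label{prop:residuals}
Fix $i$, and put $\nu_2=\beta p_i/(n-1)$, $\nu_1=\beta+\nu_2$ and $\theta=(1/\nu_2-1/\nu_1)^{-1}$. Then $\mu_{\widehat E_i}$ and $\sigma_{\widehat E_i}$ are independent,
\[
\mu_{\widehat E_i}\sim\Nor\Big(0,\ \sigma^2\Big(1-\frac1n-\frac{(m_i-\bar m)^2}{nw}\Big)\Big),
\]
and $\sigma_{\widehat E_i}$ has density
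\[
p_i\,f_{\Gam(n-1,\nu_2)}(t)+(1-p_i)\frac{e^{-t/\nu_1}}{\nu_1}\Big(\frac{\theta}{\nu_2}\Big)^{n-2}\,\overline{\gamma}(n-2,t/\theta),\qquad t>0.
\]
\end{proposition}

\begin{remark}
BLMO define their approximate densities by inserting estimates into the exact laws of Propositions~\ref{prop:mean} and~\ref{prop:residuals}. Their approximate confidence region is an upper level set of the first of these densities. These are definitions, and no bound on the coverage error is asserted there or here.
\end{remark}

\section{A check on the lung data}\label{sec:application}

For their $n=44$ patients, BLMO report $\bar s=129.0184$ and $\hb=49.3637$. The smallest ratio $S_i/s_i$ belongs to patient 22 and equals $101.1520/156.3191\approx0.64709$. Since $\hb/(n\bar s)\approx0.008696$, Definition~\ref{def:corrected} gives $\hb_2\approx0.6384$. The formula for $P_u$ then gives the $95\%$ interval $[0.6136,0.6469]$ for $\beta_2$. Both agree with their software output.

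\section{Discussion}\label{sec:discussion}

The proof treats the two halves of the model alike. In each, the error vector is a component that the fit absorbs plus an independent residual. The Gaussian residual is orthogonal to the predictors, which removes two degrees of freedom. The exponential residual is nonnegative and has one zero entry, which removes one. Thus the shape parameter $n-1$ simply counts the nonzero entries.

Because the whole residual vector is constructed, the law of a single residual needs no further idea. Independence of the estimators, which is all that Basu's theorem supplies, does not by itself give that law. The construction does depend on there being a single predictor in the exponential half. With several, the ML estimator solves a linear program, and that case is not covered.

\section{Proofs for Section~\ref{sec:model}}\label{sec:proofs}

Three textbook facts are used.
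\begin{itemize}
\item A probability law on $[0,\infty)^n$ is determined by its Laplace transform \citep[Chapter~5]{Kallenberg}.
\item A sum of $k$ independent $\Exp(1)$ variables has law $\Gam(k,1)$, with Laplace transform $(1+t)^{-k}$.
\item The coordinates of a standard Gaussian vector in any orthonormal basis are independent $\Nor(0,1)$ variables.
\end{itemize}

\begin{lemma}\label{lem:key}
Let $U,W_1,\ldots,W_n\sim\Exp(1)$ and $J$ be independent, with $\PP(J=j)=p_j$. Put $R_i=W_i\ind_{\{i\neq J\}}$. Then the variables $X_i=p_iU+R_i$, $i\in\{1,\ldots,n\}$, are independent $\Exp(1)$ variables.
\end{lemma}

\begin{proof}
For $t_1,\ldots,t_n\geq0$,
\[
\EE\,e^{-\sum_it_iX_i}
=\frac{1}{1+\sum_ip_it_i}\,\sum_{j}p_j\prod_{i\neq j}\frac{1}{1+t_i}
=\frac{\sum_jp_j(1+t_j)}{1+\sum_ip_it_i}\,\prod_{i}\frac{1}{1+t_i}
=\prod_{i}\frac{1}{1+t_i}.\qedhere
\]
\end{proof}

Every statement in Section~\ref{sec:model} depends only on the law of the errors. One may therefore take the $X_i$ in~\eqref{eq:model} to be those of Lemma~\ref{lem:key}, with $(U,W_1,\ldots,W_n,J)$ independent of $\e=(\e_1,\ldots,\e_n)$. This is done from now on.

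\begin{proof}[Proof of Theorem~\ref{thm:ML}]
The five statistics are first studied as defined by their formulas, and are then shown to maximize the likelihood.

\emph{The exponential half.} By construction,
\[
S_i=\Big(\beta_2+\frac{\beta U}{n\bar s}\Big)s_i+\beta R_i .
\]
Since every $R_i$ is nonnegative and $R_J=0$, the smallest ratio $S_i/s_i$ is the quantity in parentheses. Hence, with $V=\sum_iR_i$,
\begin{equation}\label{eq:exp}
\hb_{2,\ML}=\beta_2+\frac{\beta U}{n\bar s},\qquad S_i-\hb_{2,\ML}\,s_i=\beta R_i,\qquad \hb_{\ML}=\frac{\beta V}{n}.
\end{equation}
Whatever the value of $J$, the variable $V$ is a sum of $n-1$ of the $W_i$. So $V\sim\Gam(n-1,1)$, independently of $U$. This gives the last two laws.

\emph{The Gaussian half.} Complete $e_1=n^{-1/2}(1,\ldots,1)$ and $e_2=(nw)^{-1/2}(m_i-\bar m)_{i=1}^n$ to an orthonormal basis $e_1,\ldots,e_n$, and put $Z_k=\langle\e,e_k\rangle$. The formulas for $\hb_0$ and $\hb_1$ say that $(\hb_0+\hb_1m_i)_{i=1}^n$ is the orthogonal projection of $(M_i)_{i=1}^n$ on the span of $e_1$ and $e_2$. This span contains $(\beta_0+\beta_1m_i)_{i=1}^n$, so
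\begin{equation}\label{eq:gauss}
\hb_1=\beta_1+\frac{\sigma Z_2}{\sqrt{nw}},\qquad
\hb_0=\beta_0+\frac{\sigma Z_1}{\sqrt n}-\frac{\sigma\bar mZ_2}{\sqrt{nw}},\qquad
(M_i-\hb_0-\hb_1m_i)_{i=1}^n=\sigma\sum_{k=3}^nZ_ke_k .
\end{equation}
In particular, $n\hs_{\ML}/\sigma^2=\sum_{k\geq3}Z_k^2$. This gives the first three laws. The asserted independence is that of $(Z_1,Z_2)$, $(Z_3,\ldots,Z_n)$, $U$ and $V$.

\emph{Maximization.} Consider a candidate value $(b_0,b_1,v,b_2,b)$ of $(\beta_0,\beta_1,\sigma^2,\beta_2,\beta)$. The likelihood vanishes if $b_2>\hb_{2,\ML}$. Otherwise its negative logarithm is, up to an additive constant,
\[
\frac n2\Big(\log v+\frac Av\Big)+n\Big(\log b+\frac Bb\Big),\qquad
A=\frac1n\sum_{i=1}^n(M_i-b_0-b_1m_i)^2,\quad B=\bar S-b_2\bar s .
\]
By the projection property, $A\geq\hs_{\ML}$, with equality only at $(b_0,b_1)=(\hb_0,\hb_1)$. Also $B\geq\hb_{\ML}$, with equality only at $b_2=\hb_{2,\ML}$, an admissible value because $\hb_{2,\ML}\geq\beta_2>0$. Both lower bounds are almost surely positive. For $a>0$, the function $x\mapsto\log x+a/x$ has its unique minimum on $(0,\infty)$ at $x=a$. The unique optimum therefore has $v=\hs_{\ML}$ and $b=\hb_{\ML}$.
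\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivots}]
By~\eqref{eq:exp} and Definition~\ref{def:corrected},
\begin{equation}\label{eq:corrected}
\hb=\frac{\beta V}{n-1},\qquad
\hb_2-\beta_2=\frac{\beta}{n\bar s}\Big(U-\frac{V}{n-1}\Big),\qquad
\frac{\hb_2-\beta_2}{\hb}+\frac{1}{n\bar s}=\frac{n-1}{n\bar s}\,\frac UV .
\end{equation}
The first identity gives the gamma pivot. The third gives the Pareto pivot, since
\[
\PP(U/V>z)=\EE\,e^{-zV}=(1+z)^{-(n-1)},\qquad z\geq0 .
\]
The moments follow from $\EE\,U=\Var(U)=1$, $\EE\,V=\Var(V)=n-1$ and $\EE\,\hs_{\ML}=(n-2)\sigma^2/n$. In particular, $\Var(\hb_2)=\{\beta/(n\bar s)\}^2\{1+1/(n-1)\}$. The tail bound is Chebyshev's inequality.
\end{proof}

This establishes the main result. The remaining statements follow from the same identities.

\begin{proof}[Proof of Corollary~\ref{cor:CI}]
By Theorem~\ref{thm:ML}, $(n-2)\hs/\sigma^2\sim\chi^2(n-2)$ is independent of $(\hb_0,\hb_1)$. Hence $(\hb_j-\beta_j)/\widehat\tau_j$ has Student's law with $n-2$ degrees of freedom for $j\in\{0,1\}$. The Pareto pivot of Theorem~\ref{thm:pivots} equals $(\hb_{2,\ML}-\beta_2)/\hb$. Each of the five intervals is the set of parameter values for which the relevant pivot lies between its $\alpha/2$ and $1-\alpha/2$ quantiles.
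\end{proof}

Both remaining densities come from one convolution. Let $a,b>0$, let $k\geq1$ be an integer, and let $T\sim\Exp(1)$ and $H\sim\Gam(k,1)$ be independent. If $a\neq b$, then $aT+bH$ has density, at $t>0$,
\begin{equation}\label{eq:conv}
\int_0^t\frac{e^{-(t-v)/a}}{a}\,\frac{v^{k-1}e^{-v/b}}{b^k\Gamma(k)}\,\rd v
=\frac{e^{-t/a}}{a(1-b/a)^k}\,\overline{\gamma}\Big(k,\frac{(1-b/a)t}{b}\Big).
\end{equation}
The substitution $y=(1-b/a)v/b$ used here is valid for either sign of $1-b/a$, because $k$ is an integer. If $a=b$, then $aT+bH\sim\Gam(k+1,a)$.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By~\eqref{eq:gauss} and~\eqref{eq:corrected},
\[
\widehat M_0=\beta_0+\beta_1m_0+\frac{\sigma Z_1}{\sqrt n}+\frac{\sigma(m_0-\bar m)Z_2}{\sqrt{nw}},\qquad
\widehat S_0-\beta_2s_0=\beta\rho\,U+\frac{\beta(1-\rho)}{n-1}\,V .
\]
This gives the independence and the normal law. For the second variable, apply~\eqref{eq:conv} with $k=n-1$, $a=\beta\rho$ and $b=\beta(1-\rho)/(n-1)$, so that $1-b/a=c/(n-1)$. When $c=0$, one has $a=b=\beta/n$.
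\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residuals}]
By~\eqref{eq:gauss}, $\mu_{\widehat E_i}=\sigma\sum_{k\geq3}Z_ke_{k,i}$, where $e_{k,i}$ is the $i$th coordinate of $e_k$. This variable is centered Gaussian with variance $\sigma^2(1-e_{1,i}^2-e_{2,i}^2)$, which is the stated value. By~\eqref{eq:exp} and~\eqref{eq:corrected},
\[
\sigma_{\widehat E_i}=\beta R_i+p_i\hb=\beta R_i+\nu_2V=
\begin{cases}
\nu_2\sum_{\ell\neq i}W_\ell, & \text{if } J=i,\\[1mm]
\nu_1W_i+\nu_2\sum_{\ell\notin\{i,J\}}W_\ell, & \text{if } J\neq i,
\end{cases}
\]
and this variable is independent of $\e$. The first case has probability $p_i$ and gives the law $\Gam(n-1,\nu_2)$. The second gives the density~\eqref{eq:conv} with $k=n-2$, $a=\nu_1$ and $b=\nu_2$, for which $1-b/a=\nu_2/\theta$.
\end{proof}

\end{document}
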